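# Best Responses in Variationally Stable Games: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Variational stability is a standard condition under which gradient feedback leads the players of a continuous game to Nash equilibrium. We determine how much stability is needed when only best responses are observed. Call a concave $N$-player game with a Lipschitz gradient field $v$ *$\delta$-stable* if $v(x)$ equals $x^*-x$ up to relative error $\delta<1$, where $x^*$ is the equilibrium. If $\delta^2\le 1/N$, averaged best responses converge at a linear rate that does not depend on the dimension $d$ of the action sets. If $\delta^2>1/N$, every randomized algorithm needs $2^{\Omega(d)}$ best responses to pure profiles to reach constant accuracy in the worst case. Here $N$ and $\delta$ are fixed, and the Lipschitz bound is a sufficiently large constant that depends only on them. When a query returns a joint equilibrium of up to $k<N$ players, the threshold is exactly $\delta^2=k/N$. For strongly concave payoffs, best responses to mixed beliefs give a dimension-free bound for every $\delta<1$.**

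## I. Introduction

A player in a repeated continuous game can adapt in two familiar ways. She can follow the gradient of her payoff, as in online mirror descent (OMD), or she can move toward her best response to what the others have played. A best response solves her whole optimization problem, so it may appear to be the more informative signal.

For gradient feedback there is a general theory. Zhou, Mertikopoulos, Moustakas, Bambos and Glynn [1] showed, under conditions on the step sizes and the regularizer, that the last iterate of OMD converges in *variationally stable* games. When the equilibrium $x^*$ is unique, these are the games in which the joint payoff gradient $v(x)$ always makes an acute angle with $x^*-x$. The same paper contrasts OMD with best response dynamics. It attributes the fragility of the latter to memory: best response dynamics use only the latest joint action, while OMD aggregates the whole past.

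This suggests a question about how far the guarantee of [1] extends. *Given unlimited memory and no noise, do best responses lead efficiently to a variationally stable equilibrium? If not, how much stability would be enough?*

We measure stability by a number $\delta<1$ such that
$$\|v(x)-(x^*-x)\|\le\delta\|x-x^*\|\quad\text{for all }x.$$
The angle above is then at most $\arcsin\delta$, and one projected gradient step multiplies the distance to equilibrium by at most $\delta$. The answer depends on how $\delta^2$ compares with the fraction of the players who respond together.

### Our Contributions

We consider concave $N$-player games with $L$-Lipschitz $v$ and actions in $\mathbb R^d$. A *$k$-response query*, where $k<N$, freezes all but at most $k$ players and returns a Nash equilibrium of the remaining ones. For $k=1$ this is an ordinary best response. We make three contributions.

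First, if $\delta^2\le k/N$, then averaging the responses converges linearly, at a rate independent of $d$ (Theorem 1). This includes the boundary case. Together with an example with planar actions, it shows that continuous-time best response dynamics converge in all $\delta$-stable $N$-player games if and only if $\delta^2\le1/N$ (Corollary 1).

Second, and this is the main result, no algorithm improves on this threshold. Fix $N$, $k$ and $\delta^2>k/N$. For a suitable constant $L=L(N,k,\delta)$, every randomized algorithm needs $2^{\Omega(d)}$ queries in the worst case to locate the equilibrium to constant accuracy (Theorem 3). The payoffs in the hard games are strongly concave, with a modulus independent of $d$. A search with $2^{O(d)}$ queries matches the bound. In particular, for any $\delta>0$ and $N>1/\delta^2$, gradient play shrinks the error by a factor $\delta$ per round in a class of games where best responses take exponentially long.

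Third, the lower bound depends on the responses being to *pure* profiles. For strongly concave payoffs, best responses to finitely supported beliefs reach any fixed relative accuracy in a dimension-free number of queries, for every $\delta<1$ (Theorem 4). This part is an application of a known swap-regret reduction.

### Related work

The convergence theory of [1] is developed further in [2]. With gradient access, variational inequalities satisfying the weaker Minty condition can be solved in polynomial time [3].

Convergence results for best response dynamics usually rely on additional structure. Examples are concave-convex zero-sum games [4] and classes of network games [5]. The recent paper [6] proves convergence in strictly monotone games with bilinear interactions and gives examples of slow convergence. These works study particular dynamics, whereas our lower bound covers all algorithms.

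Best-response queries are proposed as a model in [7]. For zero-sum games, [8] gives lower bounds, and [9] gives upper bounds in terms of combinatorial dimensions. Exponential query bounds for general fixed point problems and games are due to [10], [11] and [12]. None of these results concerns variational stability. We know of no earlier work that identifies the degree of stability at which best responses become sufficient.

We use Rubinstein's Euclidean fixed point bound [12] as a black box. Encoding a fixed point problem by players who imitate one another is standard [11], [13], and so is hiding a solution in a random direction [14]. The new step is Lemma 4, which reproduces prescribed best responses inside a game whose stability is arbitrarily close to the threshold.

Theorem 4 uses the tree construction of [15], [16] with follow-the-leader at each node, as in [17]. Its final step is close to Ui's uniqueness argument for correlated equilibria [18].

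## II. Best-Response Learning on Continuous Games

This section describes the games and the feedback available to a learner.

### A. Concave Games

**Definition 1.** A *concave game* has players $i=1,\dots,N$, with $N\ge2$, nonempty compact convex action sets $\mathcal X_i\subset\mathbb R^d$, and continuous payoffs $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. Each $u_i$ is concave and differentiable in $x_i$, and $v_i=\nabla_{x_i}u_i$ is continuous. We write $v=(v_1,\dots,v_N)$.

Norms are Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $\Pi_Z$ is the projection onto a closed convex set $Z$. The diameter of $\mathcal X$ is $D$. Payoffs are *$\mu$-strongly concave* if each $u_i$ is so in $x_i$. In that case player $i$ has a unique best response $B_i(x_{-i})$.

### B. Response Queries

**Definition 2.** Let $1\le k<N$. A *$k$-response query* consists of a set $S$ of at most $k$ players and actions $x_{-S}$ for the others. An *answer* is a profile $y\in\mathcal X$ with $y_{-S}=x_{-S}$ in which every member of $S$ plays a best response.

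An answer always exists, since every concave game has a Nash equilibrium [19]. There may be several answers. All our bounds, upper and lower, hold whichever one is returned.

An algorithm knows the action sets and the constants defining the class of games. It may randomize, store its whole history and compute without limit. It learns about the payoffs only through answers to its queries.

For $k=1$, this model includes simultaneous, sequential and damped best responses, as well as best responses to averages of past actions. Our positive result uses the following rule.

> **Algorithm 1** Averaged Responses
>
> 1. Choose $x^0\in\mathcal X$. For $j=1,\dots,N$, let $S_j=\{j,\dots,j+k-1\}$, with indices modulo $N$.
> 2. For $t=0,1,2,\dots$:
>    - for each $j$, obtain an answer $y^j$ to the query $(S_j,x^t_{-S_j})$;
>    - set $x^{t+1}=\frac1N\sum_{j}y^j$.

## III. A Quantitative Form of Variational Stability

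We now define the stability parameter, record what it implies for gradients and for responses, and give an example that underlies the lower bound.

### A. $\delta$-Stability

**Definition 3.** Let $0\le\delta<1$ and $L\ge1$. A concave game is *$(\delta,L)$-stable* if $v$ is $L$-Lipschitz and there is $x^*\in\mathcal X$ with
$$\|v(x)+x-x^*\|\le\delta\|x-x^*\|\qquad\text{for all }x\in\mathcal X.\tag{1}$$
It is *$\delta$-stable* if this holds for some $L$.

*Remark 1.* Suppose that $v$ is $L_0$-Lipschitz, $v(x^*)=0$, and $\langle v(x),x-x^*\rangle\le-\mu_0\|x-x^*\|^2$ for some $\mu_0>0$. Multiplying all payoffs by $\mu_0/L_0^2$ leaves the responses unchanged. Expanding the square shows that (1) then holds with $\delta^2=1-\mu_0^2/L_0^2$. So, up to scaling, Definition 3 covers all strongly variationally stable Lipschitz games with an interior equilibrium.

### B. Properties of $\delta$-Stable Games

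**Lemma 1.** *In a $(\delta,L)$-stable game, $x^*$ is the unique Nash equilibrium, and the following hold for every $x\in\mathcal X$.*

1. $\langle v(x),x-x^*\rangle\le-(1-\delta)\|x-x^*\|^2$. *Thus $x^*$ is variationally stable in the sense of* [1].
2. $\|\Pi_{\mathcal X}(x+v(x))-x^*\|\le\delta\|x-x^*\|$.
3. *With $\phi_i(x_i)=x_i+\frac{1-\delta}{L}(x_i^*-x_i)$,*
$$\sum_i\big[u_i(\phi_i(x_i),x_{-i})-u_i(x)\big]\ge\frac{(1-\delta)^2}{2L}\|x-x^*\|^2.$$

*Proof.* Part 1 follows from (1) and Cauchy–Schwarz. Part 2 follows from (1) because projections are nonexpansive.

Since $v(x^*)=0$, concavity makes $x^*$ an equilibrium. Any equilibrium $x$ satisfies $\langle v(x),x-x^*\rangle\ge0$, so it equals $x^*$ by part 1.

For part 3, put $t=(1-\delta)/L$. The $i$-th term is at least $t\langle v_i(x),x_i^*-x_i\rangle-\frac{Lt^2}{2}\|x_i-x_i^*\|^2$. Sum over $i$ and use part 1. ∎

*Remark 2.* Noisy gradients also give dimension-free guarantees. Consider Euclidean OMD, $x^t=\Pi_{\mathcal X}(Y^t)$ and $Y^{t+1}=Y^t+\alpha^t\hat v^t$, with $Y^0\in\mathcal X$. Assume $\hat v^t$ is conditionally unbiased and $\mathbb E\|\hat v^t\|^2\le V$. Telescoping the Fenchel coupling inequality [1, Lemma 3] and using part 1 gives
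$$\sum_t\alpha^t\,\mathbb E\|x^t-x^*\|^2\le\frac{D^2+V\sum_t(\alpha^t)^2}{2(1-\delta)}.$$

The next lemma describes what responses reveal. Set
$$c_1=\frac{k(1-\delta)}{3NL},\qquad c_2=1+\frac1{\sqrt{1-\delta^2}}.$$

**Lemma 2.** *In a $(\delta,L)$-stable game, let $y^j$ answer $(S_j,x_{-S_j})$ for $j=1,\dots,N$. Put $\Delta=\big(\frac1N\sum_j\|y^j-x\|^2\big)^{1/2}$. Then*
$$\frac1N\sum_j\|y^j-x^*\|^2\le\frac{1-k/N}{1-\delta^2}\,\|x-x^*\|^2,\tag{2}$$
$$c_1\|x-x^*\|\le\Delta\le c_2\|x-x^*\|.\tag{3}$$

*Proof.* Let $y$ answer $(S,x_{-S})$. The members of $S$ play best responses, so
$$\langle v_S(y),x_S^*-y_S\rangle\le0.\tag{4}$$
By (4) and (1),
$$\|y_S-x_S^*\|^2\le\langle v_S(y)+y_S-x_S^*,\;y_S-x_S^*\rangle\le\delta\|y-x^*\|\,\|y_S-x_S^*\|.$$
Hence $(1-\delta^2)\|y-x^*\|^2\le\|x_{-S}-x^*_{-S}\|^2$. Each player lies in exactly $k$ of the sets $S_j$, so averaging gives (2). The triangle inequality then gives the upper bound in (3).

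For the lower bound, put $a=\|x-x^*\|$ and $b=\|y-x\|$. Since $\|v(y)\|\le L(a+b)$, inequality (4) gives
$$\langle v_S(x),x_S^*-x_S\rangle\le\langle v_S(x)-v_S(y),x_S^*-x_S\rangle+\langle v_S(y),y_S-x_S\rangle\le L(2ab+b^2).$$
Averaging over the $S_j$ and using Lemma 1, we get $\frac kN(1-\delta)a^2\le L(2a\Delta+\Delta^2)$. If $\Delta\le a$, this yields $\Delta\ge c_1a$. If $\Delta>a$, the same conclusion holds because $c_1<1$. ∎

### C. An Example

Our constructions give each player a score and charge only for the $N-k$ largest scores. The $k$ players with the lowest scores then feel no pull toward the equilibrium, so a small additional term can dictate their responses.

We smooth this rule in the manner of [20]. Fix $w>0$ and let
$$P=\Big\{p\in[0,1]^N:\sum_jp_j=N-k\Big\},\qquad W(s)=\max_{p\in P}\Big\{\langle p,s\rangle-\frac w2\|p\|^2\Big\}.$$
Define $W_i$ in the same way with the additional constraint $p_i=0$, and put $G_i=W-W_i$.

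The maximizers $p(s)=\nabla W(s)$ and $p^i(s)=\nabla W_i(s)$ are projections of $s/w$ onto convex sets, so they are $1/w$-Lipschitz. The function $W$ is convex and nondecreasing, and $W(s+t\mathbf 1)=W(s)+(N-k)t$. The function $W_i$ does not depend on $s_i$.

**Lemma 3.** *For every $s\in\mathbb R^N$:*

1. *$G_i(s)\ge0$, and $G_i$ is 1-Lipschitz in $s_i$.*
2. *If $s_j\ge s_i+w$ for at least $N-k$ indices $j$, then $G_i(s)=0$.*
3. $\sum_i(1-p_i(s))\,s_i\le\frac kN\sum_is_i$.

*Proof.* Part 1 holds because $W_i$ maximizes over a subset of $P$, and $\partial G_i/\partial s_i=p_i\in[0,1]$.

The projection onto $P$ has the form $p_j=\min\{1,\max\{0,s_j/w-\nu\}\}$ for a common $\nu\in\mathbb R$. In part 2, if $p_i>0$, then $N-k$ other coordinates would equal 1, contradicting $p\in P$. So $p_i=0$, and $W(s)=W_i(s)$.

Finally, the numbers $1-p_i$ sum to $k$ and are ordered oppositely to the $s_i$. Part 3 is therefore Chebyshev's sum inequality. ∎

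**Example 1 (a cycle just above the threshold).** Take $k=1$, $d=2$ and $\mathcal X_i=2\mathbb B$. Let $J$ be the rotation by $\pi/2$, let $0<\gamma\le1$, and set $w=\gamma^2/2$. With indices modulo $N$, define
$$s_j(x)=\tfrac12\|x_j\|^2-\gamma\langle x_j,Jx_{j+1}\rangle,\qquad u_i(x)=-G_i(s(x))-\tfrac\gamma2\|x_i-(I+\gamma J)x_{i+1}\|^2.$$

Each $s_j$ is convex in $x_i$, and it is affine in $x_i$ when $j\ne i$. Since $k=1$, the function $W_i(s)$ equals $\sum_{j\ne i}s_j$ minus a constant. So the payoffs are $\gamma$-strongly concave.

Differentiation shows that $v$ is Lipschitz and that $\|v_i+p_ix_i\|\le5\gamma\|x\|$. Also $|2s_j-\|x_j\|^2|\le\gamma\|x\|^2$, so Lemma 3 gives $\sum_i(1-p_i)\|x_i\|^2\le(1/N+2\gamma)\|x\|^2$. Since $(1-p_i)^2\le1-p_i$,
$$\|v(x)+x\|\le\big(\sqrt{1/N+2\gamma}+5\gamma\sqrt N\big)\|x\|.$$
For any $\delta^2>1/N$, the game is therefore $\delta$-stable with $x^*=0$ once $\gamma$ is small.

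Now let all opponents of $i$ play a unit vector $a$, and let $i$ play $(I+\gamma J)a$. Then $s_i=\frac12-w$, and every other score is at least $\frac12$. By Lemma 3, player $i$ receives payoff 0, which is the largest possible. So her best response is $(I+\gamma J)a$. It follows that
$$x_1(t)=\dots=x_N(t)=\exp(\gamma tJ)\,a$$
is a periodic orbit of the best response dynamics $\dot x_i=B_i(x_{-i})-x_i$.

## IV. The Threshold for Learning from Responses

We first prove convergence for $\delta^2\le k/N$. We then construct the games that defeat every algorithm for larger $\delta$.

### A. Convergence up to the Threshold

**Theorem 1.** *In a $(\delta,L)$-stable game with $\delta^2\le k/N$, Algorithm 1 satisfies $\|x^{t+1}-x^*\|\le\lambda\|x^t-x^*\|$, where*
$$\lambda^2=\Big(1-\frac kN\Big)\Big(\frac1{1-\delta^2}-c_1^2\Big)<1.$$

*Proof.* Write $x=x^t$ and $x^+=x^{t+1}$. For each $i$, at most $k$ of the vectors $y_i^j-x_i$ are nonzero. Cauchy–Schwarz thus gives $\|x^+-x\|^2\le\frac kN\Delta^2$. Since $x^+$ is the mean of the $y^j$,
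$$\|x^+-x^*\|^2=\frac1N\sum_j\|y^j-x^*\|^2-\big(\Delta^2-\|x^+-x\|^2\big).$$
The bracket is at least $(1-k/N)\Delta^2$. Now apply (2) and (3). ∎

**Corollary 1.** *Continuous-time best response dynamics converge to equilibrium from every initial point, in every $\delta$-stable $N$-player game, if and only if $\delta^2\le1/N$.*

*Proof.* For $k=1$ and any choice of best responses, the dynamics read $\dot x=N(x^+-x)$. If $\delta^2\le1/N$, Theorem 1 gives
$$\tfrac{d}{dt}\|x-x^*\|^2\le-2N(1-\lambda)\|x-x^*\|^2$$
for almost every $t$. If $\delta^2>1/N$, use Example 1. ∎

### B. Masking an Equilibrium

Suppose that each player is given a *script* $h_i(x_{-i})$, which we would like to be her best response. Her deviation from the script is
$$R_i(x)=\|x_i-h_i(x_{-i})\|.$$
The next lemma builds a stable game with an equilibrium of our choosing. Its players follow their scripts as long as enough of their opponents are off script and have not found the direction of the equilibrium.

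**Lemma 4.** *Fix $1\le k<N$, $\sqrt{k/N}<\delta<1$ and $\Lambda\ge1$. There is $r\in(0,\frac14]$ such that, for all $\rho,\eta\in(0,\frac14]$, there are $\tau\in(0,\frac12)$ and $L\ge1$ for which the following holds in every dimension $d$.*

*Let $e\in\mathbb R^d$ be a unit vector, and let $h_i:(\mathbb R^d)^{N-1}\to r\mathbb B\cap e^\perp$ be $\Lambda$-Lipschitz maps. Then there is a $(\delta,L)$-stable game on $(2\mathbb B)^N$, with $r/2$-strongly concave payoffs and $x^*=(e,\dots,e)$, that has these two properties. Call an action $a$* blind *if $\langle a,e\rangle\le\tau$. Given $i$ and $x_{-i}$, put $\hat x=(h_i(x_{-i}),x_{-i})$.*

*(a) If at least $N-k$ opponents of $i$ play blind actions, then $\|B_i(x_{-i})-h_i(x_{-i})\|\le\eta$.*

*(b) If at least $N-k$ opponents $j$ both play blind actions and have $R_j(\hat x)\ge\rho$, then $B_i(x_{-i})=h_i(x_{-i})$.*

*Proof.* Since $\delta>\sqrt{k/N}$, we can choose $r\in(0,\frac14]$ with
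$$\sqrt{k/N+12kr^2}+\sqrt N(\Lambda+8)\,r\le\delta.\tag{5}$$
Throughout, write $q=x-x^*$.

*Step 1: detecting deviations.* We use the regularization theorem of Lasry and Lions [21]. For a bounded 1-Lipschitz function $\varphi$ on a Hilbert space and any $t>0$, it gives a 1-Lipschitz function $\tilde\varphi$ with $|\tilde\varphi-\varphi|\le t$ and with $1/t$-Lipschitz gradient.

Apply it to $\varphi=\min\{R_i,\rho\}/(1+\Lambda)$ with $t=\rho/(4+4\Lambda)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[3,\infty)$. Then $\pi_i=\chi(\tilde\varphi/t)$ satisfies
$$\pi_i=0\ \text{ where }R_i=0,\qquad\pi_i=1\ \text{ where }R_i\ge\rho.$$
Its gradient is bounded by $K$ and is $K$-Lipschitz, for some $K=K(\Lambda,\rho)\ge1$. Set
$$\tau=w=\min\Big\{\frac{r^2}{16NK^2},\ \frac{r\eta^2}4\Big\}.$$

*Step 2: the game.* Define
$$\psi(t)=\begin{cases}1,&0\le t\le1,\\1+(t-1)^2,&1\le t\le2,\\t^2/2,&t\ge2,\end{cases}\qquad\ell(a)=r^2\psi(\|a\|/r)-\langle a,e\rangle+\tfrac12.$$
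The function $\ell$ is convex and has a 2-Lipschitz gradient. It equals $\frac12\|a-e\|^2$ when $\|a\|\ge2r$. For all $a$,
$$0\le\ell(a)-\tfrac12\|a-e\|^2\le r^2,\qquad\|\nabla\ell(a)-(a-e)\|\le r.\tag{6}$$

Next, modify the scripts near the equilibrium:
$$\tilde h_i(x_{-i})=h_i(x_{-i})+\max\{0,\,1-2\|q_{-i}\|\}\,\big(e-h_i(x^*_{-i})\big).$$
The map $\tilde h_i$ is $(\Lambda+3)$-Lipschitz, and $\tilde h_i(x^*_{-i})=e$. With $G_i$ as in Section III-C, the scores and payoffs are
$$s_j(x)=\ell(x_j)+2w\,\pi_j(x),\qquad u_i(x)=-G_i(s(x))-\frac r2\|x_i-\tilde h_i(x_{-i})\|^2.$$

Writing $p=p(s(x))$ and $p^i=p^i(s(x))$, we have
$$-v_i(x)=p_i\nabla\ell(x_i)+2w\sum_j(p_j-p^i_j)\nabla_{x_i}\pi_j(x)+r\big(x_i-\tilde h_i(x_{-i})\big).\tag{7}$$
Every factor in (7) is bounded and Lipschitz on $(2\mathbb B)^N$, with constants that depend only on $N,\Lambda,r,K,w$. So $v$ is $L$-Lipschitz for some $L$ independent of $d$, $e$ and the scripts.

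*Step 3: concavity.* Each function $s_j(x)+wK\|x\|^2$ is convex. By the convexity, monotonicity and translation property of $W$, so is $W(s(x))+(N-k)wK\|x\|^2$.

Now fix $x_{-i}$. The map $x_i\mapsto s_{-i}(x)$ is $2w\sqrt NK$-Lipschitz, so $x_i\mapsto p^i$ is $2\sqrt NK$-Lipschitz. The gradient of $x_i\mapsto W_i(s(x))$ is $2w\sum_{j\ne i}p^i_j\nabla_{x_i}\pi_j$. Its Lipschitz constant is therefore at most $2wNK+4wNK^2$.

Combining the two bounds, $u_i$ is strongly concave in $x_i$ with modulus at least $r-8wNK^2\ge r/2$.

*Step 4: stability.* By (7), $v_i+q_i=(1-p_i)q_i-E_i-E_i'$, where
$$E_i=p_i(\nabla\ell(x_i)-q_i)+2w\sum_j(p_j-p_j^i)\nabla_{x_i}\pi_j,\qquad E_i'=r\big(x_i-\tilde h_i(x_{-i})\big).$$
The term $E_i'$ vanishes at $x^*$, so $\|E_i'\|\le r(\Lambda+4)\|q\|$. For the other terms we distinguish two cases.

Suppose $\|q\|<\frac12$. Then $\|x_j\|>\frac12\ge2r$ and $R_j>\frac14\ge\rho$ for all $j$. On this open set, $\pi_j\equiv1$ and $s_j=\frac12\|q_j\|^2+2w$. Thus $E_i=0$. Part 3 of Lemma 3, in which the constant $2w$ cancels, gives
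$$\sum_i(1-p_i)\|q_i\|^2\le\tfrac kN\|q\|^2.$$

Suppose $\|q\|\ge\frac12$. By (6), $\|E_i\|\le r+2wNK\le2r\le4r\|q\|$. Also $0\le2s_i-\|q_i\|^2\le2r^2+4w\le3r^2$. Part 3 of Lemma 3 now gives
$$\sum_i(1-p_i)\|q_i\|^2\le\tfrac kN\|q\|^2+3kr^2\le\big(\tfrac kN+12kr^2\big)\|q\|^2.$$

In both cases, the inequality $(1-p_i)^2\le1-p_i$ and (5) imply $\|v+q\|\le\delta\|q\|$.

*Step 5: the responses.* A blind action is at distance at least $1-\tau>\frac12$ from $e$. Hence $\tilde h_i(x_{-i})=h_i(x_{-i})$ in both (a) and (b).

Since $h_i(x_{-i})\in r\mathbb B\cap e^\perp$ and $R_i(\hat x)=0$, we have $s_i(\hat x)=r^2+\frac12$. Since $\psi\ge1$, every opponent $j$ with a blind action has
$$s_j(\hat x)\ge s_i(\hat x)-w+2w\,\pi_j(\hat x).$$

In case (a), lowering $s_i(\hat x)$ by $2w$ would make $G_i$ vanish, by part 2 of Lemma 3. Part 1 then gives $G_i(s(\hat x))\le2w$. In case (b), part 2 gives $G_i(s(\hat x))=0$ directly.

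The best response pays at least as much as the script, and $G_i\ge0$. Therefore
$$\frac r2\|B_i(x_{-i})-h_i(x_{-i})\|^2\le G_i(s(\hat x)).$$
This proves (b). It also proves (a), because $4w/r\le\eta^2$. ∎

### C. Exponential Complexity beyond the Threshold

The scripts will encode a hard fixed point problem. We use the following known result, with its domain rescaled to the unit cube.

**Theorem 2** (Rubinstein [12, Secs. 3–4]; see also [22, Sec. 1.4]). *There are absolute constants $\Lambda\ge1$, $\varepsilon_0\in(0,1]$ and $c_0>0$ such that the following holds for all large $n$. Suppose a randomized algorithm evaluates an unknown $\Lambda$-Lipschitz map $f:[0,1]^n\to[0,1]^n$ and, for every such map, finds with probability at least $2/3$ a point $a$ with $\|f(a)-a\|\le\varepsilon_0\sqrt n$. Then it makes at least $2^{c_0n}$ evaluations in the worst case.*

We can now state the main result.

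**Theorem 3.** *Fix $1\le k<N$ and $\sqrt{k/N}<\delta<1$. There are positive constants $L,\mu,c,d_0$, depending only on $N,k,\delta$, such that the following holds for $d\ge d_0$.*

*Suppose that a randomized algorithm makes at most $Q$ $k$-response queries. Suppose also that, in every $(\delta,L)$-stable game on $(2\mathbb B)^N$ with $\mu$-strongly concave payoffs, it returns a profile within distance $\frac12$ of $x^*$ with probability at least $\frac34$. Then $Q\ge2^{cd}$.*

*Remark 3.* The proof uses scripts that any $k$ players can easily satisfy together, but that $k+1$ players can satisfy only by solving a fixed point problem. Until the algorithm solves that problem or guesses the direction $e$, each query has a unique answer, and this answer does not depend on $e$.

*Proof.* Take $\Lambda,\varepsilon_0,c_0$ from Theorem 2, and then $r$ from Lemma 4. Put
$$b=\binom{N-1}{k},\qquad\varepsilon_1=\frac{\varepsilon_0r}{\sqrt b},\qquad\rho=\frac{\varepsilon_1}{2N},\qquad\eta=\frac{\varepsilon_1}{8N\Lambda^2}.$$
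Let $\tau$ and $L$ be given by Lemma 4, and let $\mu=r/2$. None of these constants depends on $d$.

*Step 1: the scripts.* Let $n=\lfloor d/(2b)\rfloor$ and $Z=[0,r/\sqrt{bn}\,]^n$, and let $f:Z\to Z$ be $\Lambda$-Lipschitz. Call $a\in Z$ a *solution* if $\|f(a)-a\|\le\varepsilon_1$. After rescaling, finding a solution is the problem of Theorem 2.

Split the action of player $i$ into blocks. There is one block $x_{i,C}\in\mathbb R^n$ for each of the $b$ sets $C\ni i$ of $k+1$ players. The remaining coordinates, at least $d/2$ of them, form a *spare block*, placed at the same position for all players.

For $C=\{i_0<\dots<i_k\}$, define
$$h_{i_0,C}=f(\Pi_Zx_{i_k,C}),\qquad h_{i_m,C}=\Pi_Zx_{i_{m-1},C}\quad(1\le m\le k).$$
Let $h_i$ vanish on the spare block. Then $h_i$ depends only on $x_{-i}$, is $\Lambda$-Lipschitz, and takes values in $r\mathbb B$. For every unit vector $e$ in the spare block, Lemma 4 gives a game $\mathcal G(f,e)$.

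Write $a_C(x)=\Pi_Zx_{i_k,C}$. Since $\Pi_Z$ is nonexpansive, the triangle inequality around the cycle $C$ gives
$$\|f(a_C(x))-a_C(x)\|\le\sum_{j\in C}R_j(x).\tag{8}$$

Consider a query $(S,x_{-S})$. Every cycle $C$ contains a player outside $S$. Substituting around each cycle, starting from such a player, shows that the system
$$y_{-S}=x_{-S},\qquad y_i=h_i(y_{-i})\quad(i\in S)\tag{9}$$
is satisfied by exactly one profile $y$. We call it the *scripted answer*. It does not depend on $e$.

Computing $y$ and testing whether any $a_C(y)$ is a solution requires $f$ only at the points $a_C(y)$. This takes at most $2^N$ evaluations.

*Step 2: the scripted answer is forced.* We claim that if all actions in $x_{-S}$ are blind and no $a_C(y)$ is a solution, then $y$ is the only answer to the query in $\mathcal G(f,e)$.

Let $y'$ be any answer. There are at least $N-k$ players outside $S$, so Lemma 4(a) gives $R_i(y')\le\eta$ for all $i\in S$. Compare $y'$ with $y$ around a cycle, starting from a player outside $S$. At most $k$ errors of size $\eta$ are added, and the accumulated error is multiplied by $\Lambda$ at most once. Hence $\|y'_{j,C}-y_{j,C}\|\le k\Lambda\eta$ whenever $j\in C$.

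Fix $i\in S$ and put $\hat x=(h_i(y'_{-i}),y'_{-i})$, so that $\|\hat x-y'\|\le\eta$. Then $\|a_C(\hat x)-a_C(y)\|\le N\Lambda\eta$ for every $C$. If all members of some $C$ had $R_j(\hat x)<\rho$, then (8) would give
$$\|f(a_C(y))-a_C(y)\|\le N\rho+(1+\Lambda)N\Lambda\eta<\varepsilon_1.$$
This contradicts the assumption that $a_C(y)$ is not a solution. So at least $N-k$ players have $R_j(\hat x)\ge\rho$.

Every $j\in S$ has $R_j(\hat x)\le(1+\Lambda)\eta<\rho$. Those $N-k$ players therefore lie outside $S$, and their actions are blind. Lemma 4(b) now gives $y_i'=B_i(y'_{-i})=h_i(y'_{-i})$. This holds for every $i\in S$, so $y'$ satisfies (9) and equals $y$. The claim is proved.

*Step 3: the reduction.* Given access to $f$, run the algorithm and answer all its queries with scripted answers. Report any solution found among the points $a_C(y)$. This simulation evaluates $f$ at most $2^NQ$ times.

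Fix $f$, and let $F$ be the event, over the algorithm's random seed, that the simulation finds no solution. Draw $e$ independently and uniformly from the unit sphere of the spare block. By the standard bound on spherical caps, a fixed action in $2\mathbb B$ fails to be blind with probability at most $\exp(-d\tau^2/16)$. We may assume
$$(NQ+1)\exp(-d\tau^2/16)\le\tfrac14,$$
since otherwise $Q$ is already exponential in $d$.

The simulated run does not depend on $e$. So, for each seed, with probability at least $\frac34$ over $e$, all queried actions are blind, and so is player 1's action in the output.

If this happens and $F$ occurs, then Step 2 and induction on the queries show that the true run in $\mathcal G(f,e)$ equals the simulated run. Its output is then at distance at least $1-\tau>\frac12$ from $x^*$, so the algorithm fails.

The algorithm fails with probability at most $\frac14$ for each $e$. Hence $\frac34\Pr(F)\le\frac14$, and the simulation finds a solution with probability at least $\frac23$. This holds for every $f$, so Theorem 2 gives $2^NQ\ge2^{c_0\lfloor d/(2b)\rfloor}$. ∎

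*Remark 4.* The same bound holds for finding a profile at which no player can gain more than $(1-\delta)^2/(8LN)$ by deviating. By part 3 of Lemma 1, every such profile is within $\frac12$ of $x^*$.

The exponential dependence on $d$ cannot be strengthened.

**Proposition 1.** *For every $\delta<1$, $L\ge1$, $1\le k<N$ and $0<\varepsilon<D$, a deterministic algorithm finds a profile within $\varepsilon$ of $x^*$ in any $(\delta,L)$-stable game, using at most*
$$N(1+4c_2/c_1)^{Nd}\lceil\log_2(D/\varepsilon)\rceil$$
*$k$-response queries.*

*Proof.* Suppose we know $x^0\in\mathcal X$ with $\|x^0-x^*\|\le R$. Cover $\{x\in\mathcal X:\|x-x^0\|\le R\}$ by a net of radius $c_1R/(2c_2)$. By a volume bound, $(1+4c_2/c_1)^{Nd}$ points of this set suffice.

Compute $\Delta$ at each net point, using $N$ queries per point. By (3), the smallest value is at most $c_1R/2$, and the point attaining it is within $R/2$ of $x^*$. Start from $R=D$ and repeat. ∎

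## V. Best Responses to Mixed Beliefs

Theorem 3 shows that memory alone does not repair best responses. We now consider a richer query. For a finitely supported distribution $\sigma$ on $\mathcal X$, write
$$u_i(a;\sigma)=\mathbb E_{x\sim\sigma}\,u_i(a,x_{-i}).$$
A *mixed query* $(i,\sigma)$ returns a maximizer of $u_i(\cdot\,;\sigma)$. With such queries the threshold disappears.

**Theorem 4.** *Consider a $(\delta,L)$-stable game with $\mu$-strongly concave payoffs, for any $\delta<1$. For all integers $H\ge1$ and $M\ge2$, a deterministic algorithm making at most $2NM^H$ mixed queries returns $\bar x$ with*
$$\|\bar x-x^*\|^2\le\frac{2LND^2}{(1-\delta)^2}\Big(\frac2H+\frac{8(1+\ln M)}{\mu M}\Big).$$

*Proof.* We follow the construction of [15], [16]. Take the complete ordered $M$-ary tree of depth $H$. Each node $\nu$ other than the root receives a profile $x^\nu$, and each node receives a distribution $\sigma_\nu$, as follows.

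- At a leaf $\nu$, the distribution $\sigma_\nu$ lets each player independently pick a uniformly random non-root node on the path to $\nu$ and play her action at that node.
- At any other node, $\sigma_\nu$ is the average of the distributions of its children.
- For a first child, $x^\nu$ is arbitrary. For a later child, $x_i^\nu$ is the best response to the average of the distributions of its earlier siblings.

These objects can be computed in depth-first order, with at most $N$ queries per node. The output $\bar x$ is the mean of the root distribution $\sigma$.

Fix a player $i$. By (1), her payoff is $2D$-Lipschitz in her own action. Along the children $\nu_1,\dots,\nu_M$ of a node, her actions $a_m=x_i^{\nu_m}$ follow the leader for the functions $g_m=u_i(\cdot\,;\sigma_{\nu_m})$. Let $a_{M+1}$ maximize $\sum_mg_m$. Strong concavity gives
$$\tfrac{m\mu}2\|a_{m+1}-a_m\|^2\le g_m(a_{m+1})-g_m(a_m)\le2D\|a_{m+1}-a_m\|.$$
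So the middle term is at most $8D^2/(m\mu)$. The usual induction gives $\sum_mg_m(a_{m+1})\ge\max_a\sum_mg_m(a)$. Her average regret over these children is thus at most
$$\zeta=\frac{8D^2(1+\ln M)}{\mu M}.$$

Let $A_l$ be the average of $\max_au_i(a;\sigma_\nu)$ over the nodes of depth $l$. The regret bound says that the average of $u_i(x_i^\nu;\sigma_\nu)$ over these nodes is at least $A_{l-1}-\zeta$. The players randomize independently at each leaf, so the map $\phi_i$ of Lemma 1 satisfies
$$\mathbb E_{x\sim\sigma}\big[u_i(\phi_i(x_i),x_{-i})-u_i(x)\big]\le\frac1H\sum_{l=1}^H(A_l-A_{l-1}+\zeta)\le\frac{2D^2}H+\zeta.$$
The last step uses $A_H-A_0\le2D^2$, which follows from the Lipschitz bound. Sum over $i$, and apply part 3 of Lemma 1 and Jensen's inequality. ∎

## VI. Conclusion and Future Work

Gradient feedback reaches the equilibrium of every $\delta$-stable game at a dimension-free rate. Responses of $k$ out of $N$ players to pure profiles do so, for every fixed Lipschitz bound, exactly when $\delta^2\le k/N$. Beyond this threshold, and once the Lipschitz bound is a large enough constant, constant accuracy takes $2^{\Theta(d)}$ queries. The advantage of OMD over best responses noted in [1] therefore persists with unlimited memory and without noise.

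Two quantitative questions remain. The constant $L$ in our construction grows as $\delta^2$ decreases to $k/N$, and we have not determined the threshold for each fixed $L$. The bound of Theorem 4 is exponential in a power of the inverse accuracy, and we do not know whether mixed queries admit a polynomial dimension-free bound.
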